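# The Price of Convexity in Inverse Optimal Control for Linear-Quadratic Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semidefinite program (SDP) of Zhang, Ringh, Jiang, Li and Hu consistently estimates the state weight $Q$ of a noisy linear-quadratic tracker from $M$ trajectories. We ask how far this guarantee can be improved by minimizing the sample mean of any loss that is convex in $Q$. We keep their assumptions on the system and require fewer inputs than states. The initial states are bounded and persistently exciting. The noise is a martingale difference with known conditional covariance and bounded conditional $p$-th moment, $2\le p<4$. We prove that every convex loss, even one that depends on $M$, has worst-case error at least of order $M^{-(1-2/p)}$. The SDP attains this order, whereas nonconvex least squares attains $M^{-1/2}$. In particular, for $p=2$ no convex loss is uniformly consistent. For losses that are quadratic in the trajectory, the lower bound holds, with constant probability, already for i.i.d. noise.

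## 1 Introduction

Inverse Optimal Control (IOC) explains observed behavior by finding a cost for which that behavior is optimal [1]. With noisy data, one would like an estimator that is both consistent and defined by a convex problem. Natural convex losses, such as the residuals of optimality conditions [2], can be inconsistent [3]. Least-squares fitting is consistent but nonconvex [3, 4]. For linear-quadratic tracking with process noise and a random horizon, Zhang, Ringh, Jiang, Li and Hu [5] obtained both properties from one SDP. Their approach has since been extended to indefinite costs and observation noise [6], and to nonlinear systems [7, 8].

However, consistency does not say how much data is needed. Moreover, the estimators in [5, 6] take the noise covariance as an input, and least squares does not. This leaves open whether a better convex loss could come with a convergence rate, or could do without the covariance. Lower bounds against all convex losses are known for robust and heteroskedastic linear regression [9, 10], and a minimax bound for inverse reinforcement learning is given in [11]. We know of no lower bound that separates convex from nonconvex losses in linear-quadratic IOC.

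In this work we prove such a bound. It holds for every system allowed in [5] that has fewer inputs than states, and for every reference signal. For martingale-difference noise with known covariance and bounded $p$-th moment (Assumptions 1–3), the worst-case errors have the following orders.

| Estimator | $p=2$ | $2<p<4$ |
|---|---|---|
| any loss convex in $Q$ (Theorem 2) | $\Omega(1)$ | $\Omega(M^{-(1-2/p)})$ |
| the SDP of [5] (Theorem 1) | $O(1)$ | $O(M^{-(1-2/p)})$ |
| least squares (Theorem 1) | $O(M^{-1/2})$ | $O(M^{-1/2})$ |

The first row uses dependent noise, whereas [5] assumes i.i.d. noise. Theorem 3 gives the same order under the assumptions of [5], for losses that are quadratic in the trajectory. Theorem 4 shows that an uncertainty $\eta$ in the conditional covariances biases every convex loss by order $\eta$.

Several ingredients are borrowed. Perturbing the data law to constrain a consistent loss is the idea behind the characterization of pseudo-likelihoods [12] and Osband's principle [13]. The requirement that an estimating function be a gradient causes the efficiency gap in [14]. Hiding part of a moment in rare values goes back to [15]. Our main task is to show that, in the tracking problem, these constraints and convexity leave no nontrivial loss.

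*Notations:* $\mathbb S^n$ and $\mathbb S^n_+$ are the symmetric and the positive semidefinite matrices, with the Frobenius norm and inner product. We write $\tilde x=[x^T,1]^T$ and $\|v\|_R^2=v^TRv$. The sample mean is $\hat{\mathbb E}$, and $\kappa=1-2/p$. Positive constants $c,C$ may change from line to line. For $\Gamma\succeq0$ with spectral decomposition $\sum_i\lambda_io_io_i^T$, let $\mathsf R(\Gamma)$ be the law of $\sum_i\pm\sqrt{\lambda_i}\,o_i$ with independent fair signs. It has mean zero, covariance $\Gamma$ and constant norm $(\operatorname{tr}\Gamma)^{1/2}$.

## 2 Problem formulation

The matrices $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$ and the reference $r_1,\dots,r_\nu$ are known. An agent draws an initial state $\bar x$ and a horizon $N\le\nu$. It starts at time $\tau=\nu-N+1$ and solves
$$\min\ \mathbb E\Big[\sum_{t=\tau}^{\nu}\ell_t(\bar Q,x_t)+\sum_{t=\tau}^{\nu-1}\tfrac12\|u_t\|^2\Big]\quad\text{s.t. } x_{t+1}=Ax_t+B(u_t+w_t),\quad x_\tau=\bar x,$$
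where $\ell_t(Q,x)=\frac12\|x-r_t\|_Q^2$. The unknown $\bar Q$ lies in $\mathbb G=\{Q\in\mathbb S_+^n:\|Q\|\le\varphi\}$, with $\varphi>0$.

**Assumption 1 (System).** The pair $(A,B)$ is controllable, $A$ is invertible, $\operatorname{rank}B=m<n$, and $\nu\ge n+1$.

**Assumption 2 (Noise).** Conditionally on $(\bar x,N,w_1,\dots,w_{t-1})$, the vector $w_t$ has mean zero, known covariance $\Sigma\succ0$, and $\mathbb E\|w_t\|^p\le\mu$. Here $\mu>(\operatorname{tr}\Sigma)^{p/2}$ is fixed.

**Assumption 3 (Excitation).** We have $\|\bar x\|\le\beta$ and $\mathbb E[1_{\{N=\nu\}}\tilde x_1\tilde x_1^T]\succeq\alpha I$, where $0<\alpha<\min(1,\beta^2/n)$.

Assumption 1 adds only $m<n$ to the corresponding hypotheses of [5]. The moment bound in Assumption 2 is vacuous for $p=2$. Assumption 3 is a uniform version of persistent excitation. A *model* is a matrix $\bar Q\in\mathbb G$ together with a law satisfying Assumptions 2 and 3. Constants may depend on all the fixed data above, but not on the model, the loss or $M$.

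Let $V_t(Q,x)$ be the optimal cost-to-go and $u_t=K_t(Q)\tilde x_t$ the optimal control. The Riccati and closed-loop matrices satisfy
$$P_\nu=Q,\qquad A_t=(I+BB^TP_{t+1})^{-1}A,\qquad P_t=Q+A^TP_{t+1}A_t.\tag{1}$$
With $R_t=I+B^TP_{t+1}B$, completing the square gives, for all $x$ and $v$,
$$\ell_t(Q,x)+\tfrac12\|v\|^2+V_{t+1}(Q,Ax+Bv)-V_t(Q,x)=\tfrac12\|v-K_t\tilde x\|^2_{R_t}-\tfrac12\operatorname{tr}((R_t-I)\Sigma).\tag{2}$$
Both $K_t$ and $R_t$ are rational in $Q$, with no poles on $\mathbb S^n_+$.

We observe $M$ independent state trajectories. The states determine $v_t=u_t+w_t$, so we identify a trajectory with $z=(\tau,\bar x,v_\tau,\dots,v_{\nu-1})$.

A *loss* is a real function $\rho(Q,z)$. It is *convex* if $\rho(\cdot,z)$ is convex on $\mathbb G$ for every $z$. It may be nonsmooth, may contain a regularizer, and may depend on $M$ and on all known quantities. For a finitely supported measure $\pi$, put
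$$\operatorname{err}(\rho,\pi,\bar Q)=\sup\Big\{\|Q-\bar Q\|:\ Q\text{ minimizes }\textstyle\sum_z\pi_z\rho(\cdot,z)\text{ over }\mathbb G\Big\},$$
with the value $+\infty$ if there is no minimizer. We write $\operatorname{err}_M(\rho)$ when $\pi$ is the empirical law. As in [5], a guarantee must therefore hold for every optimal solution.

## 3 Main results

### 3.1 Upper bounds

Consider the two losses
$$\rho^{\rm sdp}(Q,z)=\sum_{t=\tau}^\nu\ell_t(Q,x_t)-V_\tau(Q,\bar x),\qquad \rho^{\rm ls}(Q,z)=\tfrac12\sum_{t=\tau}^{\nu-1}\|v_t-K_t(Q)\tilde x_t\|^2 .$$

**Lemma 1.** *The loss $\rho^{\rm sdp}$ is convex. The minimizers of $\hat{\mathbb E}\rho^{\rm sdp}$ are exactly the $Q$-components of the optimal solutions of the SDP in [5].*

*Proof.* The function $V_t(\cdot,x)$ is an infimum of affine functions, so it is concave. Given the variables $(Q,P_t,\eta_t,\xi_t)$ of the SDP, define
$$U_t(x)=\tfrac12x^TP_tx+\eta_t^Tx+\tfrac12\sum_{i=t}^{\nu-1}\big(\operatorname{tr}(B^TP_{i+1}B\Sigma)-\xi_i\big)+\tfrac12\sum_{i=t}^{\nu}r_i^TQr_i .$$
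In these terms, the SDP minimizes $\hat{\mathbb E}[\sum_{t\ge\tau}\ell_t(Q,x_t)-U_\tau(\bar x)]$. Its constraints are $Q\in\mathbb G$, $P_t\succeq0$, $U_\nu=\ell_\nu(Q,\cdot)$, and linear matrix inequalities equivalent to
$$U_t(x)\le\ell_t(Q,x)+\tfrac12\|u\|^2+\mathbb E\,U_{t+1}(Ax+B(u+w_t))\quad\text{for all }x,u.$$
Backward induction gives $U_t\le V_t(Q,\cdot)$, and the choice $U_t=V_t(Q,\cdot)$ is feasible. ∎

**Theorem 1 (Upper bounds).** *Let Assumption 1 hold, $2\le p\le4$ and $\delta\in(0,1)$. There is $C$ such that, for every model and every $M$, with probability at least $1-\delta$,*
$$\operatorname{err}_M(\rho^{\rm sdp})\le CM^{-\kappa},\qquad \operatorname{err}_M(\rho^{\rm ls})\le CM^{-1/2}.$$

*Proof.* Since $\mathbb G$ is bounded, we may assume that $M$ is large. Let $\Delta$ denote the value at $Q\in\mathbb G$ minus the value at $\bar Q$, and put $\epsilon=\max_t\|\Delta K_t\|$.

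We first quantify the identifiability argument of [4]. We have $\Delta A_t=O(\epsilon)$ and $BB^TP_{t+1}=AA_t^{-1}-I$, so $B^T\Delta P_{t+1}=O(\epsilon)$. By (1), $\Delta P_t=\Delta Q+A^T\Delta P_{t+1}A+O(\epsilon)$. Taking successive differences gives $(A^iB)^T\Delta Q\,A^i=O(\epsilon)$ for $0\le i\le\nu-2$. Assumption 1 then yields $\|\Delta Q\|\le C\epsilon$.

Next, let $\chi=1_{\{N=\nu\}}$. Then $\mathbb E[\chi\tilde x_t\tilde x_1^T]=\Phi_t\mathbb E[\chi\tilde x_1\tilde x_1^T]$, where the augmented closed-loop transition matrix $\Phi_t$ has a uniformly bounded inverse. The entries of $\chi\tilde x_t\tilde x_1^T$ have bounded variance. Hence, with probability at least $1-\delta/2$, for all $t$ and all vectors $b$,
$$c\|b\|\le\|\hat{\mathbb E}[\chi\,b^T\tilde x_t\tilde x_1^T]\|\le C\,\hat{\mathbb E}[\chi|b^T\tilde x_t|]\le C\big(\hat{\mathbb E}[\chi(b^T\tilde x_t)^2]\big)^{1/2}.\tag{3}$$

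Summing (2) along a trajectory gives
$$\Delta\rho^{\rm sdp}=\tfrac12\sum_{t=\tau}^{\nu-1}\Big[\|\Delta K_t\tilde x_t\|^2_{R_t(Q)}-2w_t^TR_t(Q)\Delta K_t\tilde x_t+\operatorname{tr}\big(\Delta R_t(w_tw_t^T-\Sigma)\big)\Big].\tag{4}$$
At a minimizer $Q$, the sample mean of (4) is nonpositive. By (3) and $R_t\succeq I$, the first terms contribute at least $c\|\Delta Q\|^2$. Since $K_t$ and $R_t$ are Lipschitz on $\mathbb G$,
$$\|\Delta Q\|\le C\sum_t\Big(\big\|\hat{\mathbb E}[1_{\{t\ge\tau\}}w_t\tilde x_t^T]\big\|+\big\|\hat{\mathbb E}[1_{\{t\ge\tau\}}(w_tw_t^T-\Sigma)]\big\|\Big).\tag{5}$$

The first average is centered and has $L^2$ norm $O(M^{-1/2})$. For the second we use the von Bahr–Esseen inequality [16]: independent centered variables satisfy $\mathbb E|\sum X_i|^q\le2\sum\mathbb E|X_i|^q$ for $1\le q\le2$. With $q=p/2$, the second average has $L^{p/2}$ norm $O(M^{-\kappa})$. Markov's inequality gives the first claim.

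For $\rho^{\rm ls}$, identity (4) holds with $R_t\equiv I$, so the second average is absent. ∎

### 3.2 Optimal inputs and gradient fields

The lower bound rests on the fact that linear functions of the optimal input sequence are almost never gradients in $Q$.

Fix $t<\nu$ and let $k=\nu-t$. Starting from $x_t=x$, the inputs $u\in\mathbb R^{mk}$ produce the next $k$ states $Ox+Gu$. Here $Ox=(Ax,\dots,A^kx)$, and $G$ is injective. The optimal noise-free input sequence is
$$\mathsf u_t(Q,x)=-H^{-1}G^T(I\otimes Q)(Ox-r),\qquad H=I+G^T(I\otimes Q)G,$$
where $r=(r_{t+1},\dots,r_\nu)$. Write $\mathsf u^0$ for this map when $r=0$.

Call a rational field $S(Q)$ of complex symmetric matrices *closed* if the 1-form $\operatorname{tr}(S\,\mathrm dQ)$ is closed. We identify fields with their 1-forms. A rational field that is a gradient on some open set is closed. Below, $L$ and $L_i$ denote linear maps from input sequences to symmetric matrices.

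Call $\gamma\in\mathbb R^n$ *admissible* if $\gamma^TB=0$ and $\gamma^TAB\ne0$. Such vectors exist. Otherwise $\operatorname{Im}B$ would be a proper $A$-invariant subspace, contradicting controllability.

**Lemma 2.** *Under Assumption 1, the following hold for complex $L,L_i,x,x^i$.*

*(i) If $\sum_iL_i\mathsf u^0(\cdot,x^i)$ is closed, then $\sum_i(\gamma^TAx^i)L_i=0$ for every admissible $\gamma$.*

*(ii) If $k\ge2$, $x\neq0$ and $L\mathsf u^0(\cdot,x)$ is closed, then $L=0$.*

*Proof.* Number the states $x_0=x,x_1,\dots,x_k$. Let $\gamma$ be admissible and $a=A^T\gamma$. Define $f\ne0$ by $f^Tu=a^T(Gu)_k$, and set
$$\psi=H^{-1}f,\qquad q=f^T\psi>0,\qquad X(\psi)=\sum_{j=1}^k(G\psi)_j(G\psi)_j^T=-\nabla_Q\,q\neq0 .$$
Let $\zeta(Q,x)$ be the value of $a^Tx_k$ on the optimal trajectory from $x$.

*Step 1: a consequence of closedness.* We use the direction $D=aa^T-\gamma\gamma^T$, an instance of potential-based cost shaping [17]. Every trajectory satisfies $\gamma^Tx_j=a^Tx_{j-1}$, so
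$$\sum_{j=1}^kx_j^TDx_j=(a^Tx_k)^2-(a^Tx_0)^2 .$$
Replacing $Q$ by $Q+\theta D$ therefore adds $\theta ff^T$ to $H$. It changes $\mathsf u^0$ by $-\theta\zeta\psi/(1+\theta q)$, and it divides each of $\psi,\zeta,q$ by $1+\theta q$.

Suppose that $S=\sum_iL_i\mathsf u^0(\cdot,x^i)$ is closed, and put $T=\sum_i\zeta(\cdot,x^i)L_i\psi$. Then
$$S(\cdot+\theta D)-S=-\theta T/(1+\theta q)$$
is closed for all small $\theta$. This means $(1+\theta q)\,\mathrm dT=\theta\,\mathrm dq\wedge T$, so $\mathrm dT=0$ and $\mathrm dq\wedge T=0$. On the positive definite cone we may thus write $T=\omega\,\mathrm dq$, with $\omega$ smooth and $\mathrm d\omega\wedge\mathrm dq=0$.

The shift by $\theta D$ divides both $T$ and $X(\psi)$ by $(1+\theta q)^2$. Hence $\mathrm d\omega[D]=0$, while $\mathrm dq[D]=-q^2\ne0$. Contracting $\mathrm d\omega\wedge\mathrm dq=0$ with $D$ gives $\mathrm d\omega=0$. So there is a constant $c_0\in\mathbb C$ with
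$$\sum_i\zeta(Q,x^i)L_i\psi(Q)=c_0X(\psi(Q)).\tag{6}$$
By continuity, (6) holds for all $Q\succeq0$.

*Step 2: a limit of large weights.* Take $e\in\mathbb R^m$ with $a^TBe\ne0$. Choose $J_1\in\mathbb R^{(m-1)\times n}$ with $\ker(J_1B)=\mathbb Re$; this matrix is empty if $m=1$. For $s\in\mathbb R$, let $J$ have first row $a^T-s\gamma^T$ and remaining rows $J_1$. Then $JB$ is invertible, and hence so is the block triangular matrix $G_J=(I\otimes J)G$.

Put $Q=\lambda J^TJ$ and let $\lambda\to\infty$. The optimal trajectory tends to the one with $Jx_j=0$ for $j\ge1$. Therefore
$$\zeta(Q,x)\to s^ka^Tx,\qquad\lambda\psi\to\psi^\infty:=G_J^{-1}G_J^{-T}f .$$

For an input $u$, put $y_j=a^T(Gu)_j$ and $y_0=0$. The first entry of $(G_Ju)_j$ is $y_j-sy_{j-1}$, and $f^Tu=\sum_js^{k-j}(y_j-sy_{j-1})$. So $\psi^\infty$ is the input $u$ determined by
$$y_j-sy_{j-1}=s^{k-j},\qquad J_1(Gu)_j=0,\qquad j=1,\dots,k.\tag{7}$$

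These vectors span $\mathbb R^{mk}$ as $e$ and $s\ne0$ vary. Indeed, $y_1,\dots,y_k$ are coordinates on the subspace $\{u:J_1(Gu)_j=0\text{ for all }j\}$. In (7) they are polynomials in $s$ of distinct degrees $k+j-2$, so varying $s$ spans this subspace. For each $j$, the subspace contains an input whose first nonzero block is the $j$-th and equals $e$. Letting $e$ run over a basis proves the claim.

*Step 3: conclusion.* Multiply (6) by $\lambda$ and pass to the limit. This gives $s^k\sum_i(a^Tx^i)L_i\psi^\infty=0$, which proves (i).

For (ii), suppose first that $Ax$ is not in the complex range of $B$. Then some admissible $\gamma$ has $\gamma^TAx\ne0$, and (i) applies.

Otherwise $Ax=Be'$ with $e'\ne0$. Then $Ox=Gb$ for $b=(e',0,\dots,0)$, so $\mathsf u^0=H^{-1}b-b$ and $\zeta=\psi^Tb$. Identity (6) becomes
$$(\psi^Tb)L\psi=c_0X(\psi).$$
Multiply by $\lambda^2$ and pass to the limit with $s=0$. Since $k\ge2$, (7) shows that the first block of $\psi^\infty\neq0$ vanishes. Hence $c_0=0$. By Step 2, the vectors $\psi(Q)$ span $\mathbb R^{mk}$. Thus $\psi^Tb$ is a nonzero rational function, so $L\psi\equiv0$ and $L=0$. ∎

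From now on, fix a closed ball $\Theta^+$ in the interior of $\mathbb G$ and a smaller concentric open ball $\Theta$.

**Lemma 3.** *Under Assumption 1, there is a basis $e^1,\dots,e^m$ of $\mathbb Q^m$ such that the following holds for almost every $x_1\in\mathbb R^n$. Let $x$ be reached from $x_1$ at a time $t<\nu$ by rational inputs.*

*(a) If $L\mathsf u_t(\cdot,x)$ is closed, then $L=0$.*

*(b) Let $e$ be one of the $e^i$. For $s\in\mathbb Q$, let $L_s$ be real and let $F_s$ be convex and $C^1$ on $\Theta$. If $\nabla F_s(Q)+L_s\mathsf u_t(Q,x+sBe)$ is affine in $s$ for each $Q\in\Theta$, then $L_s$ does not depend on $s$.*

*Proof.* Fix an admissible $\gamma$ and a rational basis with $\gamma^TABe^i\ne0$ for all $i$. Below we require each $x$ to avoid countably many proper affine subspaces. Since $A$ is invertible and there are countably many rational input sequences, this excludes a null set of $x_1$.

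Under the hypothesis of (b), the field
$$L_s\mathsf u_t(\cdot,x+sBe)-(1-s)L_0\mathsf u_t(\cdot,x)-sL_1\mathsf u_t(\cdot,x+Be)\tag{8}$$
is a gradient on $\Theta$, and is therefore closed.

*Case $k\ge2$.* Homogenize $\mathsf u_t$ by replacing $r$ with $x'r$, where $x'\in\mathbb C$. The linear map $L\mapsto\mathrm d(L\mathsf u_t)$ then depends linearly on $(x,x')$, and takes values in a fixed finite-dimensional space. It fails to be injective on an algebraic subset of $\mathbb P^n(\mathbb C)$. By Lemma 2(ii), this subset misses the hyperplane $x'=0$. It is therefore finite, since a projective variety of positive dimension meets every hyperplane. As $n\ge2$, we may require the lines $x+\mathbb CBe^i$ to avoid it. This gives (a).

Along such a line, the map is a real matrix pencil $\mathcal A(s)=\mathcal A_0+s\mathcal A_1$. It is injective for every $s\in\mathbb C$, and $\mathcal A_1$ is injective by Lemma 2(ii). By (8), $\mathcal A(s)L_s$ is affine in $s$, so $L_s$ is a rational function of $s$.

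At a pole $s_1$, the leading Laurent coefficient of $L_s$ would lie in $\ker\mathcal A(s_1)$. So $L_s$ is a polynomial. If its degree were positive, its leading coefficient would lie in $\ker\mathcal A_1$. This gives (b).

*Case $k=1$.* Put $y(s)=A(x+sBe)-r_\nu$, so that $\mathsf u_t(Q,x+sBe)=\mathsf u^0(Q,A^{-1}y(s))$. We require $\gamma^Ty(s)\ne0$ for rational $s$, and $y(s)\neq0$ for real $s$. Lemma 2(i) then gives (a).

Let $s_0$ be the real zero of $\gamma^Ty(s)$. Lemma 2(i), applied to (8), shows that $(s-s_0)L_s$ is affine in $s$. Let $L'$ be the value of this affine function at $s_0$. As $s\to s_0$ through the rationals,
$$(s-s_0)\nabla F_s\to-L'\mathsf u_t(\cdot,x+s_0Be)$$
locally uniformly on $\Theta$. Approaching from both sides shows that the limit is the gradient of a function that is both convex and concave. So the limit is constant on $\Theta$ and, being rational, everywhere.

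The derivative of $\mathsf u_t(\cdot,x+s_0Be)$ at $Q=0$ is $E\mapsto-B^TEy(s_0)$, which maps onto $\mathbb R^m$. Hence $L'=0$, and $L_s$ is constant. ∎

### 3.3 Convex losses on finite trees

We now take $N=\nu$. Choose $\beta'>0$ with $n\alpha<\beta'^2<\beta^2$. Choose $2n$ initial states, called *roots*, that satisfy Lemma 3 and lie near $\pm\beta'$ times the coordinate vectors. Assumption 3 then holds for all root weights in a small neighborhood $\mathcal W$ of the uniform weights. We take $\mathcal W$ so small that all weights exceed $1/(4n)$. Fix $\mu'$ with $(\operatorname{tr}\Sigma)^{p/2}<\mu'<\mu$.

A *node* at time $t$ is a sequence $h=(x_1,v_1,\dots,v_{t-1})$, where $x_1$ is a root and $v_i\in\mathbb Q^m$. It determines $x_t$. Nodes at time $\nu$ are *leaves*. A finite set is *unisolvent* if no nonzero polynomial of degree at most two vanishes on it. Equivalently, the map from signed weights on the set to moments of order at most two is onto.

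**Lemma 4.** *Each node $h$ at a time $t<\nu$ has a finite unisolvent set $Y_h\subset\mathbb Q^m$ with the following property. Every finite $Y\supseteq Y_h$ carries strictly positive probabilities $\pi(\cdot\mid h,Q)$, Lipschitz in $Q\in\Theta^+$, with mean $K_t(Q)\tilde x_t$, covariance $\Sigma$, and $p$-th central moment less than $\mu'$.*

*Proof.* Fix $Q_0\in\Theta^+$ and shift $\mathsf R(\Sigma)$ to the required mean. Mix in a small amount of a law with the same mean and covariance and unisolvent support. A suitable affine image of the uniform law on any unisolvent set will do. Then move the atoms to nearby rational points.

By unisolvence, a small correction of the weights restores the required moments for all $Q$ in a compact neighborhood of $Q_0$. The correction is smooth in $Q$ and preserves positivity and the strict moment bound.

The interiors of finitely many such neighborhoods cover $\Theta^+$. Let $Y_h$ be the union of the corresponding supports. Given $Y\supseteq Y_h$, the same correction lets each local family place a small positive mass on every point of $Y$. Combine the families by a smooth partition of unity. ∎

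A *tree* is a finite set $Z$ of leaves in which every root occurs, and in which the inputs that follow each occurring non-leaf node $h$ include $Y_h$. Uniform root weights and Lemma 4 define a law $\pi(Q)$ on $Z$. It is Lipschitz in $Q\in\Theta^+$, and its entries are bounded below.

Let $\mathcal Q(Q,\eta)$ be the set of finitely supported laws on leaves that have root weights in $\mathcal W$ and satisfy the following. Conditionally on the past, $w_t=v_t-K_t(Q)\tilde x_t$ has mean zero, $p$-th moment at most $\mu'$, and covariance between $\Sigma-\eta I$ and $\Sigma$.

**Lemma 5.** *Let Assumption 1 hold, $0<\eta_j\le1$, $\epsilon_j>0$ and $\epsilon_j/\eta_j\to0$. No sequence of convex losses $\rho_j$ has the following property.*

*$(\star)$ For each tree $Z$ there is $C_Z$ such that, for all large $j$, all $Q\in\Theta^+$ and all $\pi\in\mathcal Q(Q,\eta_j)$ supported in $Z$, some $\hat\pi\in\mathbb R^Z$ satisfies $\|\hat\pi-\pi\|_1\le C_Z\epsilon_j$ and $\operatorname{err}(\rho_j,\hat\pi,Q)\le\epsilon_j$.*

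*Proof.* Suppose that $(\star)$ holds. We show i) that the losses are uniformly regular on each tree, ii) that their normalized limits satisfy exact linear constraints, and iii) that these constraints force the limits to vanish.

*i) Regularity.* Fix a tree $Z$ and let $j$ be large. In this part, constants may depend on $Z$. A *subgradient family* at $Q$ is a family $g=(g_z)_{z\in Z}$ with $g_z\in\partial\rho_j(Q,z)$. Put $|g|=\max_z\|g_z\|$. We claim that there is $\theta_0>0$ such that, for $Q\in\Theta$ and $\epsilon_j\le\theta\le\theta_0$, any two families at points within $\theta$ of $Q$ satisfy
$$|g'-g''|\le C\theta|g'|.\tag{9}$$

Let $E_1,E_2,\dots$ be the vertices of a fixed polytope in $\mathbb S^n$ that contains the ball of radius 4 about zero, and let $E_0=0$. Apply $(\star)$ to $\pi(Q+\theta E_i)$. This gives weights $\hat\pi^i$, bounded below, and corresponding minimizers $Q_i$ within $\epsilon_j$ of $Q+\theta E_i$. Since $Q_0$ is interior to $\mathbb G$, some family $g$ at $Q_0$ has $\sum_z\hat\pi^0_zg_z=0$.

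The convex functions
$$D_z(Y)=\rho_j(Y,z)-\rho_j(Q_0,z)-\langle g_z,Y-Q_0\rangle$$
are nonnegative. Optimality of $Q_i$ gives
$$\sum_z\hat\pi_z^iD_z(Q_i)\le\sum_z(\hat\pi^0_z-\hat\pi^i_z)\langle g_z,Q_i-Q_0\rangle\le C\theta^2|g| .$$
The convex hull of the $Q_i$ contains the ball of radius $3\theta$ about $Q$, so $0\le D_z\le C\theta^2|g|$ on that ball. Hence the subgradients of $D_z$ within $\theta$ of $Q$ have norm at most $C\theta|g|$. Choosing $C\theta_0\le1/2$ proves (9).

Let $\Lambda_j(z)$ be the supremum of the norms of the subgradients of $\rho_j(\cdot,z)$ on $\Theta$. It is finite. Put $\Lambda_j(Z)=\max_{z\in Z}\Lambda_j(z)$. Then $\Lambda_j(Z)>0$. Otherwise $(\star)$, applied at the center of $\Theta$, would give a risk that has a minimizer in $\Theta$ and is constant there, contradicting $\operatorname{err}\le\epsilon_j$. Chaining (9) with $\theta=\theta_0$ shows that every family at every point of $\Theta$ satisfies
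$$|g|\ge\Lambda_j(Z)/C.\tag{10}$$

Fix subgradients $g_j(Q,z)$ for all $Q\in\Theta$ and all leaves. Let $\pi\in\mathcal Q(Q,\eta_j)$ be supported in $Z$, with $\pi\ge\pi(Q)/2$. By $(\star)$, some family at a point within $\epsilon_j$ of $Q$ has $\hat\pi$-weighted sum zero. Then (9) with $\theta=\epsilon_j$ gives
$$\Big\|\sum_z\pi_zg_j(Q,z)\Big\|\le C\epsilon_j\Lambda_j(Z).\tag{11}$$

*ii) Limits.* Take all limits in $j$ along one nonprincipal ultrafilter. A positive sequence $\sigma=(\sigma_j)$ *dominates* a leaf $z$ if $\lim\Lambda_j(z)/\sigma_j<\infty$. In that case define
$$g(Q,z)=\lim g_j(Q,z)/\sigma_j .$$
This is a subgradient of the convex function $\lim(\rho_j(\cdot,z)-\rho_j(Q_c,z))/\sigma_j$, where $Q_c$ is the center of $\Theta$.

Suppose that $\sigma$ dominates all leaves of a tree $Z$. By (9), $g(\cdot,z)$ is continuous for $z\in Z$, so it is the gradient of a convex $C^1$ function. For a node $h$ of $Z$, let $\Gamma(Q,h)$ be the conditional mean of $g(Q,z)$ given $h$ under $\pi(Q)$. We have three facts.

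- **(F1)** If $\sigma_j=\Lambda_j(Z)$, then $g$ does not vanish identically on $Z$.
- **(F2)** The map $v\mapsto\Gamma(Q,(h,v))$ is affine on the children of $h$ in $Z$.
- **(F3)** At each root $h$, $\Gamma(Q,h)=0$.

Fact (F1) follows from (10).

For (F2), take a small vector $\lambda$, indexed by the children of $h$, with
$$\sum\lambda_v=0,\qquad\sum\lambda_vv=0,\qquad-I\preceq\sum\lambda_vvv^T\preceq0 .$$
Adding $\eta_j\lambda$ to $\pi(\cdot\mid h,Q)$ gives a law in $\mathcal Q(Q,\eta_j)$. Apply (11) to this law and to $\pi(Q)$, subtract, and divide by $\eta_j\sigma_j$. Since $\epsilon_j/\eta_j\to0$, we obtain $\sum_v\lambda_v\Gamma(Q,(h,v))=0$. By unisolvence, such vectors $\lambda$ span the annihilator of the affine functions. This proves (F2).

Perturbing the root weights in the same way shows that $\Gamma$ takes the same value at all roots. By (11) for $\pi(Q)$, this value is zero, which is (F3).

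*iii) Backward induction.* We prove the following for $t=\nu,\dots,1$. If $\sigma$ dominates a tree containing the node $h$ at time $t$, then it dominates every leaf extending $h$. Moreover, on these leaves
$$g(Q,(h,v_{t:\nu-1}))=\nabla F_h(Q)+L_hv_{t:\nu-1},\tag{12}$$
where $F_h$ is convex and $C^1$, and $L_h$ is linear.

First note a consequence of (12). The conditional mean of the future inputs under $\pi(Q)$ is $\mathsf u_t(Q,x_t)$. So (12) gives
$$\Gamma(Q,h)=\nabla F_h(Q)+L_h\mathsf u_t(Q,x_t),$$
whichever dominated tree is used. By Lemma 3(a), or trivially if $t=\nu$,
$$\Gamma(\cdot,h)=0\ \Longrightarrow\ g=0\text{ on all leaves extending }h.\tag{13}$$

The case $t=\nu$ was established in ii). Assume the statement at time $t+1$ for all $\sigma$. Let $h$ be a node at time $t$ of a tree $Z$ dominated by $\sigma$. Given a child $h'$ of $h$ outside $Z$, enlarge $Z$ to a tree $Z'$ containing $h'$, adding only leaves that extend $h'$.

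Suppose that $\sigma$ does not dominate $Z'$. Normalize instead by $\sigma'_j=\Lambda_j(Z')$, and call the resulting limits $g'$ and $\Gamma'$. Since $\lim\sigma_j/\sigma'_j=0$, the limit $g'$ vanishes on $Z$. The old children of $h$ affinely span $\mathbb R^m$, so (F2) gives $\Gamma'(\cdot,h')=0$. By (13) at time $t+1$, $g'$ vanishes on all of $Z'$. This contradicts (F1).

Thus every finite set of children of $h$ lies in a tree dominated by $\sigma$. The induction hypothesis applies to each child $(h,v)$ and gives $F_v$ and $L_v$. By (F2), the map
$$v\mapsto\nabla F_v(Q)+L_v\mathsf u_{t+1}(Q,Ax_t+Bv)$$
is affine on $\mathbb Q^m$. If $t+1=\nu$, the second term is absent. Otherwise Lemma 3(b), applied along each basis direction, shows that $L_v$ does not depend on $v$. In both cases, $\nabla F_v$ is affine in $v$.

For $Q,Q'\in\Theta$, the quantity $\langle\nabla F_v(Q)-\nabla F_v(Q'),Q-Q'\rangle$ is therefore affine in $v$. By convexity it is nonnegative on all of $\mathbb Q^m$, so it is constant in $v$. Hence $F_v-F_0$ is affine in $Q$, and $\nabla F_v=\nabla F_0+L'v$ for a linear map $L'$. This proves (12) at time $t$.

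Finally, take any tree $Z$ and $\sigma_j=\Lambda_j(Z)$. By (F3) and (13), $g$ vanishes on $Z$. This contradicts (F1). ∎

### 3.4 Lower bounds

**Theorem 2 (All convex losses).** *Let Assumption 1 hold, $2\le p<4$ and $\delta\in(0,1)$. There are $c>0$ and $M_0$ such that, for every $M\ge M_0$ and every convex loss $\rho$, some model satisfies*
$$\mathbb P\big(\operatorname{err}_M(\rho)\ge cM^{-(1-2/p)}\big)\ge1-\delta .$$
*The model can be taken finitely supported, with $N=\nu$ and $\bar Q\in\Theta^+$.*

*Proof.* Otherwise there are $M_j\to\infty$ and convex losses $\rho_j$ such that, in every such model, the error is below $M_j^{-\kappa}/j$ with probability greater than $\delta$. Write $M=M_j$ and put
$$\eta_j=\eta_0M^{-\kappa},\qquad\epsilon_j=M^{-\kappa}/j+M^{-1/2},\qquad\theta=\frac{\delta}{2\nu M},$$
where $\eta_0\le1$ is a small constant. Since $\kappa<1/2$, we have $\epsilon_j/\eta_j\to0$. We verify $(\star)$.

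Let $\pi\in\mathcal Q(Q,\eta_j)$ be supported in a tree $Z$. We turn it into a model by restoring the missing covariance through rare values. At a node where the noise covariance is $\Sigma-D$, follow $\pi$ with probability $1-\theta$. With probability $\theta$, draw the noise from $\mathsf R(\Sigma-D+D/\theta)$, and use $\mathsf R(\Sigma)$ at all later times.

The conditional mean of the new noise is zero, and its conditional covariance is exactly $\Sigma$. Its conditional $p$-th moment is at most
$$\mu'+\theta\big(\operatorname{tr}\Sigma+m\eta_j/\theta\big)^{p/2}\le\mu'+2\theta(\operatorname{tr}\Sigma)^{p/2}+2(m\eta_0)^{p/2}(2\nu/\delta)^{p/2-1}.$$
This is at most $\mu$ when $\eta_0$ is small and $j$ is large. We have therefore constructed a model with parameter $Q$.

A sample of size $M$ from this model can be coupled to agree with a sample from $\pi$ with probability at least $1-\nu M\theta=1-\delta/2$. So the empirical law $\hat\pi$ of a sample from $\pi$ satisfies $\operatorname{err}(\rho_j,\hat\pi,Q)\le\epsilon_j$ with probability greater than $\delta/2$. By Markov's inequality, $\|\hat\pi-\pi\|_1\le(2/\delta)\sqrt{|Z|/M}$ with probability at least $1-\delta/2$. Some $\hat\pi$ satisfies both bounds. Thus $(\star)$ holds, contradicting Lemma 5. ∎

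Call a loss *quadratic* if, for fixed $(Q,\tau,\bar x)$, it is a polynomial of degree at most two in the observed states. Examples are $\rho^{\rm sdp}$ and the squared residual of the optimality conditions.

**Theorem 3 (I.I.D. noise).** *Let Assumption 1 hold and $2\le p<4$. There are $c,c'>0$ and $M_0$ such that, for every $M\ge M_0$ and every quadratic convex loss $\rho$, some model with i.i.d. noise independent of $(\bar x,N)$ satisfies*
$$\mathbb P\big(\operatorname{err}_M(\rho)\ge cM^{-(1-2/p)}\big)\ge c'.$$

*Proof.* The constant $c'$ is specified below and depends only on $n,m,\nu$. If the claim fails, there are $M=M_j\to\infty$ and quadratic convex losses $\rho_j$ whose error is at least $M^{-\kappa}/j$ with probability less than $c'$, in every finitely supported i.i.d. model. Define $\eta=\eta_j$ and $\epsilon_j$ as in the previous proof, with $\eta_0<\lambda_{\min}(\Sigma)$. We verify $(\star)$ for $\pi\in\mathcal Q(Q,\eta)$ supported in a tree $Z$.

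Given the root $x^i$, the inputs are an invertible affine function of $w=(w_1,\dots,w_{\nu-1})$. So the risk under a measure depends only on the matrices $\mathfrak m_i=\mathbb E[1_{\{\bar x=x^i\}}\tilde w\tilde w^T]$. Under $\pi$, with root weights $\pi_i$,
$$\mathfrak m_i=\pi_i\operatorname{diag}(\Sigma-D_{1i},\dots,\Sigma-D_{\nu-1,i},1),\qquad0\preceq D_{ti}\preceq\eta I .$$

For each $(t,i)$, choose $m$ labelled vectors whose outer products sum to $M\pi_i(\eta I-D_{ti})$. Add $m$ further labelled vectors so that all the outer products sum to $M\nu\eta I$. Let $o$ select each labelled vector, with each sign, with probability $1/(2\nu M)$, and let $o=0$ otherwise. Then $o$ has mean zero and covariance $\eta I$, and
$$\mathbb E\|o\|^p\le(M\nu\eta)^{p/2-1}m\eta=m\nu^{p/2-1}\eta_0^{p/2}.$$
Use the root weights $\pi_i$ and i.i.d. noise $w^\circ+o$, where $w^\circ\sim\mathsf R(\Sigma-\eta I)$ is independent of $o$. By Minkowski's inequality, this is a model when $\eta_0$ is small.

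Consider the event that all of the following hold:

- each label belonging to $(t,i)$ is drawn exactly once, at time $t$ in a trajectory starting from $x^i$;
- these trajectories are distinct;
- no other label is drawn.

The number of labels is bounded and $\pi_i\ge1/(4n)$. So for large $M$ this event has probability at least a constant depending only on $n,m,\nu$. Call this constant $3c'$.

By Chebyshev's inequality, with probability at least $1-c'$, the empirical matrices $\mathfrak m_i$ formed from $w^\circ$ alone are within $CM^{-1/2}$ of their means. Hence some sample lies in both events and has error at most $\epsilon_j$. In this sample, the labelled vectors add $\pi_i(\eta I-D_{ti})$ to the diagonal blocks. Their cross terms are $O(M^{-1/2})$, because $w^\circ$ is bounded and $\|o\|=O(\sqrt M)$. So the matrices $\mathfrak m_i$ of the sample are within $O(M^{-1/2})$ of those of $\pi$.

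No nonzero quadratic polynomial in the inputs vanishes on all leaves of $Z$ with a given root. This follows by applying unisolvence to the last input, then to the preceding one, and so on. The map from $\mathbb R^Z$ to the matrices $(\mathfrak m_i)$ is therefore onto. So some $\hat\pi$ within $C_ZM^{-1/2}$ of $\pi$ has the same risk as the sample. Thus $(\star)$ holds, contradicting Lemma 5. ∎

**Theorem 4 (Uncertain covariance).** *Under Assumption 1, there is $c>0$ such that, for every $\eta\in(0,1]$ and every convex loss $\rho$, some $\bar Q\in\Theta^+$ and $\pi\in\mathcal Q(\bar Q,\eta)$ satisfy $\operatorname{err}(\rho,\pi,\bar Q)\ge c\eta$.*

*Proof.* Otherwise there are $\eta_j$ and $\rho_j$ for which $(\star)$ holds with $\hat\pi=\pi$ and $\epsilon_j=\eta_j/j$. ∎

In Theorem 4 the noise is bounded and the risk is known exactly. The conditional covariance is within $\eta$ of $\Sigma$, and may depend on time and on the past. Under each such law, $\bar Q$ is the unique minimizer of the least-squares risk, by the proof of Theorem 1.

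**Remark 1.** The hypothesis $m<n$ cannot simply be dropped. For $n=m=1$, put $y=Ax_{\nu-1}-r_\nu$. On trajectories with $N=\nu$, use the convex loss
$$B^2Q\operatorname{sign}(y)(x_\nu-r_\nu)-|y|\log(1+B^2Q).$$
Its sample mean has derivative
$$B^2\,\hat{\mathbb E}|y|\,\big[(1+B^2\bar Q)^{-1}-(1+B^2Q)^{-1}\big]+B^3\,\hat{\mathbb E}[\operatorname{sign}(y)w_{\nu-1}].$$
By (3), $\hat{\mathbb E}|y|$ is bounded below with high probability. The error is therefore of order $M^{-1/2}$ even for $p=2$.

**Remark 2.** The lower bounds concern the minimization of one sample mean of a loss that is convex in $Q$. They do not cover multi-stage procedures, other parametrizations, or programs whose auxiliary variables cannot be eliminated as in Lemma 1. Their constants come from a compactness argument and are not explicit.

## 4 The elbow tracking example

The experiment in [5] uses a double integrator with inertia $\mathcal I$, sampled with period $\Delta t=0.05$ over $\nu=120$ steps:
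$$A=\begin{bmatrix}1&\Delta t\\0&1\end{bmatrix},\qquad B=\frac1{\mathcal I}\begin{bmatrix}\Delta t^2/2\\\Delta t\end{bmatrix}.$$
Assumption 1 holds with $n=2$ and $m=1$. For $p=3$, the best convex loss has worst-case error of order $M^{-1/3}$, while least squares has error $O(M^{-1/2})$.

The cause is easy to see for the SDP. If the variance of the last noise term is $\Sigma-\eta$, then by (4) the expected gradient of $\rho^{\rm sdp}$ at $\bar Q$ is $-\frac\eta2BB^T\ne0$. With only a $p$-th moment bound, a part of the variance of order $M^{-\kappa}$ can lie in values too rare to appear in the sample. Lemma 5 shows that no other convex loss removes this sensitivity.

## 5 Conclusion and future work

Under Assumptions 1–3, we have shown the following.

1. For $2<p<4$, the SDP of [5] has the best worst-case rate among all losses convex in $Q$. This rate is $M^{-(1-2/p)}$, polynomially slower than that of least squares.
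2. For $p=2$, the SDP is consistent for each fixed model, by (5) and the law of large numbers. No sequence of convex losses is uniformly consistent. For quadratic losses, this already holds under the i.i.d. assumptions of [5].
3. No convex loss identifies $\bar Q$ from the zero conditional mean of the noise alone.

Three questions remain open: arbitrary convex losses under i.i.d. noise, fully actuated systems with $m=n\ge2$, and explicit constants in the lower bounds.
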